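# The optimal convergence exponent of gradient descent with a limited number of predetermined step sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gradient descent is considered on smooth convex functions in arbitrary dimension, when its $N$ step sizes are positive, are fixed in advance and take at most $r$ different values. The smallest worst-case error of the last iterate is determined for all $N$ and $r$, up to a factor $\exp(O(\sqrt{r\ln(r+1)}))$ that does not depend on $N$. As $N\to\infty$, the best speed-up over a constant step is $2^{r+o(r)}$. When $r\sim\tau\log_2N$, the optimal error is $N^{-P(\tau)+o(1)}$, where $P$ is an explicit piecewise linear function with infinitely many pieces. It rises from the classical exponent $1$ at $\tau=0$ to the silver exponent $\log_2(1+\sqrt2)$ at $\tau=1$. These rates are attained by a family of nested multiple step-size methods that use the Lipschitz constant of the gradient.

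**KEYWORDS** Unconstrained optimization; gradient-descent methods; multiple step sizes; lower bounds

**MATHEMATICS SUBJECT CLASSIFICATIONS** 65K05; 90C25; 90C60

## 1. Introduction and overview of related results

This paper determines how much speed a given number of predetermined step sizes can provide in solving the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

The objective belongs to the class $\mathcal F_L$ of convex differentiable functions that have an $L$-Lipschitz gradient and a minimizer $x^*$. With $g_k=\nabla f(x_k)$, the gradient-descent (*GD*) iteration is

$$x_{k+1}=x_k-t_kg_k,\qquad t_k>0. \tag{2}$$

Andrei [2] and Stanimirović and Miladinović [11] multiplied a backtracking step by a second parameter that reflects curvature. Ivanov, Stanimirović, Milovanović, Djordjević and Brajević [6] introduced further factors and called the resulting schemes *multiple step-size methods*. Their hybrid method, for example, is

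$$x_{k+1}=x_k-(1+\alpha_k)t_kg_k. \tag{3}$$

They close by asking why several parameters should be needed, since their product is again one number. They also observe that experiments keep revealing further improvements.

Parameters affect (2) only through the values taken by the step and the order in which these values occur. We therefore study the following worst-case form of the question. Call a finite sequence $(t_0,\dots,t_{N-1})$ of positive numbers a *schedule*, and put

$$E(N,r)=\inf\ \sup\ \frac{f(x_N)-f(x^*)}{L\|x_0-x^*\|^2}. \tag{4}$$

The infimum is over schedules with at most $r$ different entries. The supremum is over all dimensions, all $f\in\mathcal F_L$, all minimizers $x^*$ and all $x_0\ne x^*$. A schedule may depend on $L$, $N$ and $r$, but not on $f$, so line searches are outside this model. By scaling, $E(N,r)$ does not depend on $L$.

The two extreme cases are understood. For a constant step, the exact rate conjectured by Drori and Teboulle [3] and proved by Kim [8] gives $E(N,1)\sim1/(8N)$. Grimmer [4] improved the constant by using occasional long steps. The silver schedule of Altschuler and Parrilo [1] uses about $\log_2N$ values and has error $O(N^{-\log_2(1+\sqrt2)})$. Following a lower bound of Ma and Chen [9], Ye and Liu [12] and Jeong and Hong [7] showed that no predetermined schedule has a better exponent. Adaptive and randomized steps can do better [14].

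Grimmer, Shu and Wang [5] and Zhang and Jiang [13] developed rules for joining two schedules by one additional step. Repeated joins generally create new step values, so these rules do not settle the intermediate cases. Repeating a silver schedule with $r$ values gives a mean step of order $((1+\sqrt2)/2)^r/L\approx1.207^r/L$. We show that the correct base of the speed-up is $2$.

For $q>1$, let $\mu_q\in(0,1)$ and $\rho_q$ be defined by

$$\rho_q=q+(q-1)\mu_q,\qquad \mu_q^{\,q-1}\rho_q=1, \tag{5}$$

and let $\rho_1=1$. Thus $\rho_2=1+\sqrt2$ and $\rho_3=4$. Define

$$A(N,r)=\max\{\rho_{q_1}\cdots\rho_{q_r}:\ q_j\in\{1,2,\dots\},\ q_1\cdots q_r\le N+1\}. \tag{6}$$

The main results are the following.

1. There is an absolute constant $C$ such that, for all $N,r\ge1$,
$$\frac{e^{-C\sqrt{r\ln(r+1)}}}{A(N,r)}\le E(N,r)\le\frac1{4A(N,r)-2}. \tag{7}$$
2. Both the lower and the upper limit of $NE(N,r)$ as $N\to\infty$ are $2^{-r+o(r)}$. In this asymptotic sense, each additional step size doubles the attainable speed.
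3. The optimal exponent is found for every finite limit of $r/\log_2N$. In particular, the silver exponent requires $(1-o(1))\log_2N$ different step sizes.
4. The upper bound rests on a rule that joins any number of copies of a schedule using a single new step value. Its simplest case proves the inequality left open in [5, Example 2].

Section 2 defines the methods, and Section 3 proves the upper bound in (7). The lower bound is proved in Section 4. Section 5 derives the optimal rates, and Section 6 lists what remains open.

## 2. Nested multiple step-size methods

The function $\mu\mapsto\mu^{q-1}(q+(q-1)\mu)$ increases from $0$ to $2q-1$ on $[0,1]$. Hence (5) has a unique solution. Moreover, $q<\rho_q<2q-1$ and $\mu_q\ge(2q)^{-1/(q-1)}$, so that

$$\mu_q\to1,\qquad \rho_q/q\to2\qquad(q\to\infty). \tag{8}$$

We attach a *weight* to each schedule that we construct. The empty schedule has weight $1$. If $B$ has weight $a$ and $q\ge2$ is an integer, the *nesting* of $B$ is

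$$\mathcal N_q(B)=(B,t,B,t,\dots,t,B),\qquad t=\frac{1+a\mu_q}{L}. \tag{9}$$

It contains $q$ copies of $B$, and its weight is $a\rho_q$. Applying $\mathcal N_{q_1},\dots,\mathcal N_{q_r}$ in turn to the empty schedule gives Algorithm 2.1. It has the form (3) with the basic step $1/L$ and with $r$ values of the correction parameter, which may exceed $1$.

---

**Algorithm 2.1** Nested gradient descent (the *NGD* method).

**Require:** $f\in\mathcal F_L$, a point $x_0$ and integers $q_1,\dots,q_r\ge2$.

1. Set $k=0$ and $\alpha^{(j)}=\mu_{q_j}\rho_{q_1}\cdots\rho_{q_{j-1}}$ for $j=1,\dots,r$.
2. If $k+1=q_1\cdots q_r$, return $x_k$.
3. Find the smallest $j$ such that $q_1\cdots q_j$ does not divide $k+1$.
4. Compute $x_{k+1}=x_k-(1+\alpha^{(j)})L^{-1}g_k$.
5. Increase $k$ by one and return to Step 2.

---

The choice $q_j=2$ gives the silver schedule. The choice $q_j=3$ uses the values $Lt_k=\tfrac32,3,9,33,\dots$.

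Let $\Gamma:[0,\infty)\to\mathbb R$ be the piecewise linear function with nodes $(\log_2q,\log_2\rho_q)$, $q=1,2,\dots$. Lemma 2.1 evaluates (6) in terms of $\Gamma$.

**Lemma 2.1:** *The successive slopes of $\Gamma$ are strictly decreasing and lie in $(1,2)$. For all $N,r\ge1$ there are $p\in(1,2)$ and $\Lambda\ge1$ such that*

$$\rho_k\le\Lambda k^p\qquad(k=1,2,\dots), \tag{10}$$

$$A(N,r)\le\Lambda^r(N+1)^p=2^{\,r\Gamma(\log_2(N+1)/r)}\le4A(N,r). \tag{11}$$

**Proof:** Treat $q>1$ as a real variable. Differentiating (5) gives

$$\rho'=1+\mu+(q-1)\mu',\qquad \ln\mu+(q-1)\frac{\mu'}{\mu}+\frac{\rho'}{\rho}=0.$$

Eliminating $\mu'$ and using $\rho+\mu=q(1+\mu)$, we obtain

$$\frac{d\ln\rho}{d\ln q}=1+c,\qquad c=\frac{\mu\ln(1/\mu)}{1+\mu}\in(0,1).$$

The numbers $u=1/\mu$ and $v=\rho/\mu$ satisfy $v=u^q$ and $v+1=q(u+1)$. So $u<v$ are the two solutions of $\ln s/(s+1)=c$. The left side of this equation first increases and then decreases on $(1,\infty)$. A smaller $c$ therefore means a smaller $u$, a larger $v$ and a larger $q$. Thus $\ln\rho$ is strictly concave in $\ln q$. It is continuous at $q=1$, and the first assertion follows.

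Now let $q=\lfloor(N+1)^{1/r}\rfloor$, and choose $p,\Lambda$ so that equality holds in (10) for $k=q$ and $k=q+1$. Concavity gives (10) for all $k$, and $k=1$ gives $\Lambda\ge1$. The first two relations in (11) are then immediate.

Finally, take the largest $i<r$ with $M=q^{r-i}(q+1)^i\le N+1$. Then $N+1\le2M$, and

$$\Lambda^r(N+1)^p\le4\Lambda^rM^p=4\rho_q^{\,r-i}\rho_{q+1}^{\,i}\le4A(N,r).\qquad\blacksquare$$

## 3. Convergence analysis

We take $L=1$ in the proofs of this section, and write

$$x^+=x-\nabla f(x),\qquad \varphi(x)=f(x)-\tfrac12\|\nabla f(x)\|^2.$$

The following proposition is a rearrangement of the standard inequality $f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\frac12\|\nabla f(z)-\nabla f(y)\|^2$.

**Proposition 3.1 ([10, Theorem 2.1.5]):** *For $f\in\mathcal F_1$ and all $y,z$,*

$$\Delta(y,z):=\langle\nabla f(y),y^+-z^+\rangle-\varphi(y)+\varphi(z)\ge0.$$

Call a schedule *$a$-admissible* if the following holds for every $f\in\mathcal F_1$ and all points $x,z$. When (2) is run with this schedule from $x$, its last point $y$ satisfies

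$$2a\big(\varphi(y)-\varphi(z)\big)+a^2\|\nabla f(y)\|^2+\|y^+-z^+\|^2+2\Delta(y,z)\le\|x-z^+\|^2. \tag{12}$$

For $z=x^*$, this is the inequality that defines s-composable schedules in [5], with rate $1/a$; see also the primitive schedules of [13]. The empty schedule is $1$-admissible, because (12) is then an identity.

Lemma 3.1 is the scalar inequality behind the nesting rule.

**Lemma 3.1:** *Let $q\ge2$ be an integer, $\mu=\mu_q$, $\rho=\rho_q$ and $h=1+\mu$. Let $\phi_1,\dots,\phi_q$ and $\gamma_1,\dots,\gamma_q$ be real numbers with $\phi_q=0$, and put*

$$e_k=2\mu\phi_k+2\phi_{k+1}+\gamma_{k+1}-\mu^2\gamma_k.$$

*Suppose that*

$$\sum_{k=i}^{j-1}e_k\le h(j-i)(\phi_i+\phi_j)\qquad(1\le i<j\le q). \tag{13}$$

*Then $2\phi_1+\gamma_1+\sum_{k=1}^{q-1}e_k\ge\rho^2\gamma_q$.*

**Proof:** Put $\nu=q-1$, so that $\rho=1+\nu h=\mu^{-\nu}$. Collecting terms gives

$$\sum_{k=1}^{\nu}\mu^{-2k}e_k=\rho^2\gamma_q-\gamma_1-2\phi_1+2h\sum_{k=1}^{\nu}\mu^{1-2k}\phi_k.$$

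The assertion is therefore equivalent to

$$\sum_{k=1}^{\nu}(\mu^{-2k}-1)e_k\le2h\sum_{k=1}^{\nu}\mu^{1-2k}\phi_k. \tag{14}$$

Define

$$s_k=\frac{(1-\mu)^2}{(q-k)(q-k-1)}\sum_{i=k+1}^{\nu}(q-i)\mu^{-2i}\quad(0\le k<\nu),\qquad s_\nu=s_{\nu-1}.$$

Directly from this definition,

$$(q-k+1)s_{k-1}-(q-k-1)s_k=(1-\mu)^2\mu^{-2k}\qquad(1\le k\le\nu). \tag{15}$$

Summing the geometric series twice gives

$$q\nu s_0=\frac{\rho^2-1}{h^2}-\frac{\nu(2-h)}{h}=q\nu,$$

so $s_0=1$.

For $k<\nu$, the number $2s_k/(1-\mu)^2$ is the mean of $\mu^{-2i}$ over $i=k+1,\dots,\nu$ with weights $q-i$. Removing the smallest term increases this mean. Hence $s_k\ge s_{k-1}$ for $1\le k\le\nu$.

Similarly, $2\mu^{2k}s_k/(1-\mu)^2$ is the mean of $\mu^{-2j}$ over $j=1,\dots,d$ with weights $d+1-j$, where $d=\nu-k$. The share of the weight on indices larger than $j$ is $(d-j)(d-j+1)/(d(d+1))$, which is nondecreasing in $d\ge j$. So this mean is largest for $k=0$. It follows that $s_k\le\mu^{-2k}$ for $k<\nu$, and hence also for $k=\nu$.

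For $k=1,\dots,\nu$, multiply (13) for the pair $(k,k+1)$ by $\mu^{-2k}-s_k\ge0$, and multiply (13) for the pair $(k,q)$ by $s_k-s_{k-1}\ge0$. Add all these inequalities. The coefficient of $e_k$ is $\mu^{-2k}-1$. By (15), the coefficient of $h\phi_k$ is

$$(\mu^{-2k}-s_k)+(\mu^{2-2k}-s_{k-1})+(q-k)(s_k-s_{k-1})=2\mu^{1-2k}.$$

This proves (14). $\blacksquare$

**Lemma 3.2:** *If $B$ is $a$-admissible with $a\ge1$, then $\mathcal N_q(B)$ is $a\rho_q$-admissible.*

**Proof:** Let $x$ be the starting point, and let $y_k$ be the point reached at the end of the $k$th copy of $B$. Put

$$\phi_k=a\varphi(y_k),\qquad \gamma_k=a^2\|\nabla f(y_k)\|^2.$$

After adding a constant to $f$, we may assume $\phi_q=0$. Define $\mu,\rho,h,e_k$ as in Lemma 3.1.

Copy $k+1$ starts at $y_k^+-a\mu\nabla f(y_k)$. By Proposition 3.1,

$$\|y_k^+-a\mu\nabla f(y_k)-z^+\|^2\le\|y_k^+-z^+\|^2-2\mu\big(\phi_k-a\varphi(z)\big)+\mu^2\gamma_k.$$

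Combining this with (12) for copy $k+1$ yields

$$e_k-2ha\varphi(z)+2\Delta(y_{k+1},z)\le\|y_k^+-z^+\|^2-\|y_{k+1}^+-z^+\|^2. \tag{16}$$

Drop $\Delta$ and sum over $k=i,\dots,j-1$. For $z=y_i$ the right side is $-\|y_i^+-y_j^+\|^2$, and for $z=y_j$ it is $\|y_i^+-y_j^+\|^2$. The average of the two inequalities is (13).

Now let $z$ be arbitrary. Add (12) for the first copy to (16) for all $k$, keeping only the last $\Delta$:

$$2\phi_1+\gamma_1+\sum_{k=1}^{q-1}e_k-2a\rho\varphi(z)+\|y_q^+-z^+\|^2+2\Delta(y_q,z)\le\|x-z^+\|^2.$$

By Lemma 3.1 and $\varphi(y_q)=0$, this implies (12) with $a\rho$ in place of $a$. $\blacksquare$

**Remark 3.1:** For empty $B$, Lemma 3.2 shows that $q-1$ constant steps of size $1+\mu_q$ form an s-composable schedule. This was verified for one and two steps in [5, Example 2] and left open there for three or more.

Theorem 3.1 gives the upper bound in (7).

**Theorem 3.1:** *Let $f\in\mathcal F_L$ and $a=\rho_{q_1}\cdots\rho_{q_r}$. The output $y$ of Algorithm 2.1 satisfies*

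$$f(y)-f(x^*)\le\frac{L\|x_0-x^*\|^2}{4a-2},\qquad \|\nabla f(y)\|\le\frac{L\|x_0-x^*\|}{a}. \tag{17}$$

*For all $N,r\ge1$, some schedule of exactly $N$ steps with at most $r$ values satisfies (17) with $a=A(N,r)$.*

**Proof:** By Lemma 3.2, the schedule is $a$-admissible. Put $g=\nabla f(y)$ and $w=\varphi(y)-f(x^*)$. Proposition 3.1 gives $0\le w\le\langle g,y^+-x^*\rangle$, and (12) gives

$$2aw+a^2\|g\|^2+\|y^+-x^*\|^2\le\|x_0-x^*\|^2.$$

The gradient bound follows. Adding the inequality $2(a-1)w\le(a-1)^2\|g\|^2+\|y^+-x^*\|^2$, we get

$$(4a-2)\big(w+\tfrac12\|g\|^2\big)\le\|x_0-x^*\|^2,$$

which is the bound on $f(y)$.

For the last assertion, take maximizing integers in (6) and omit those equal to $1$. At least one remains. Bring the length up to $N$ by placing additional steps of size $1+\mu_{q_1}<2$ at the beginning. This value is already in use, and such steps do not increase the distance to $x^*$. $\blacksquare$

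**Corollary 3.1:** *Let $f\in\mathcal F_L$ be $m$-strongly convex, and let $\kappa=L/m$. If $\rho_q^{\,r}\ge2\kappa$, each run of Algorithm 2.1 with $q_1=\dots=q_r=q$ at least halves the distance to $x^*$. For fixed $r$ and $\kappa\to\infty$, runs of $(2^{1-r}+o(1))\kappa$ steps suffice.*

**Proof:** Combine (17) with $m\|y-x^*\|\le\|\nabla f(y)\|$. For the second assertion, take the least such $q$ and use (8). $\blacksquare$

## 4. Lower bounds

Throughout this section, $0<\delta\le\frac12$ and

$$\theta=1+2\delta,\qquad \varepsilon=\delta^5/4,\qquad Q=(4/\varepsilon)^{1+4/\delta}.$$

### 4.1. Construction of hard functions

We mark some long steps and let each of them push the iterate into a new coordinate. This strategy comes from Ma and Chen [9]. The use of planar pieces in which the gradient turns along a circular arc follows, to our knowledge, Ye and Liu [12]. We give a complete construction in the form needed here. The new part of the lower bound is Section 4.2.

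**Lemma 4.1:** *Let $t_0,\dots,t_{\ell-1}>0$ have sum $s$, where $\ell\ge0$, and let $t_\ell=1+b$ with $b>0$. There are a nonnegative $F\in\mathcal F_1$ on $\mathbb R^2$ and numbers*

$$\sigma\ge0,\qquad \beta\ge\frac{b}{\theta s+\varepsilon b+Q}$$

*with the following properties, where $(\xi_i,\eta_i)$ are the GD iterates on $F$ from $(1,0)$.*

*(a) $F(\xi,0)=0$ for $\xi\le0$.*

*(b) $0\le\xi_i\le1$ for $i\le\ell+1$, $\ \eta_i\le\sigma$ for $i\le\ell$, and $\eta_{\ell+1}=\sigma+\beta$.*

*(c) $F(\xi_{\ell+1},\eta)=0$ for $\sigma\le\eta\le\sigma+\beta$.*

**Proof:** Let $c=(\delta,0)$ and $R=\sqrt{1+\delta^2}$. Put

$$K=\{v\in[0,\infty)^2:\|v-c\|\le R\},\qquad \Psi(z)=\max_{v\in K}\big(\langle v,z\rangle-\tfrac12\|v\|^2\big).$$

The gradient of $\Psi$ is the projection onto $K$, so $\Psi\in\mathcal F_1$. Since $0\in K$, the function $\Psi$ is nonnegative and vanishes on $(-\infty,0]^2$.

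*The trajectory.* We construct it backwards. Put $\lambda_\ell=R$ and $u_\ell=(-\delta,1)/R$. For $i<\ell$, put

$$w_i=\lambda_{i+1}u_{i+1}+t_ic,\qquad u_i=w_i/\|w_i\|,\qquad \lambda_i=\|w_i\|+t_iR.$$

Then $z_i=c+\lambda_iu_i$ and $v_i=c+Ru_i$ satisfy $z_{i+1}=z_i-t_iv_i$ and $z_\ell=v_\ell=(0,1)$. With $\tau_i=t_i/\lambda_{i+1}$, we have

$$R\le\lambda_{i+1}\le\lambda_i\le(1+2\tau_i)\lambda_{i+1}.$$

The second coordinate of each $u_i$ is positive. Let $y_i$ be the ratio of its first coordinate to its second. Then

$$y_\ell=-\delta,\qquad y_i=y_{i+1}+\delta\tau_i\sqrt{1+y_{i+1}^2}.$$

In particular $y_i\ge-\delta$, which means that $v_i\in[0,\infty)^2$. Thus the projection $v_i$ of $z_i$ onto the disc lies in $K$, and $\nabla\Psi(z_i)=v_i$. The points $z_i$ form a GD trajectory, whose next point is $z_{\ell+1}=(0,-b)$.

By Bernoulli's inequality,

$$\frac{1+y_i}{1+y_{i+1}}\ge1+\frac{\delta\tau_i}{2}\ge(1+2\tau_i)^{\delta/4}.$$

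Multiplying these estimates gives

$$1+y_0\ge(1-\delta)(\lambda_0/R)^{\delta/4}. \tag{18}$$

For $i\le\ell$, the point $z_i=v_\ell+\sum_{j=i}^{\ell-1}t_jv_j$ lies in the first quadrant and has a polar angle $\psi_i\in(0,\pi/2]$. These angles are nondecreasing, because

$$\det(z_i,z_{i+1})=t_i(\lambda_i-R)\det(c,u_i)\ge0\qquad(i<\ell).$$

*The change of coordinates.* Put

$$\psi=\min\{\psi_0,\arctan\varepsilon\},\qquad e=(\cos\psi,\sin\psi),\qquad e'=(\sin\psi,-\cos\psi).$$

Let $D_0$ be the second coordinate of $z_0$ divided by $\sin\psi$. Since $\psi\le\psi_0$, we have $z_0-D_0e\in(-\infty,0]^2$, and hence $\langle z_0,e\rangle\le D_0$. With $D=D_0+b\sin\psi$, define

$$F(\xi,\eta)=D^{-2}\Psi\big(z_0+D(\xi-1)e+D\eta e'\big),\qquad \sigma=-\frac{\langle z_0,e'\rangle}{D},\qquad \beta=\frac{b\cos\psi}{D}.$$

The GD iterates on $F$ are given by

$$\xi_i=1+\langle z_i-z_0,e\rangle/D,\qquad \eta_i=\sigma+\langle z_i,e'\rangle/D.$$

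For $\xi\le0$ and $\eta=0$, the argument of $\Psi$ lies in $(-\infty,0]^2$. This proves (a).

The sequence $\xi_i$ is nonincreasing, and $D\xi_{\ell+1}=D_0-\langle z_0,e\rangle\ge0$. For $i\le\ell$ we have $\langle z_i,e'\rangle=\|z_i\|\sin(\psi-\psi_i)\le0$. This proves (b) and $\sigma\ge0$.

In (c), the argument of $\Psi$ is $(-\tau\sin\psi,\,-b+\tau\cos\psi)$ with $0\le\tau\le b\cos\psi$. It lies in $(-\infty,0]^2$, so (c) holds.

*The estimate of $\beta$.* We have $b/\beta\le D_0/\cos\psi+\varepsilon b$. If $\psi=\psi_0$, then $D_0=\|z_0\|\le1+(R+\delta)s$, and

$$D_0/\cos\psi\le(1+\varepsilon)\big(1+(R+\delta)s\big)\le\theta s+2.$$

Otherwise $\tan\psi=\varepsilon$ and $y_0\le\cot\psi_0<1/\varepsilon$. Then (18) gives $\lambda_0\le2(4/\varepsilon)^{4/\delta}$, and

$$D_0/\cos\psi\le\lambda_0(\varepsilon+1/\varepsilon)\le Q.$$

In both cases $b/\beta\le\theta s+\varepsilon b+Q$. $\blacksquare$

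For a possibly empty schedule $B$, let $M(B)$ be its length plus one, and let

$$S(B)=QM(B)+\sum_{t_k\text{ in }B}(t_k-1).$$

Thus $S(B)$ is at least $Q$ plus the sum of the steps in $B$. A *marking* of $B$ is a decomposition

$$B=(B_0,1+b_1,B_1,\dots,1+b_d,B_d),\qquad d\ge0,\quad b_k>0,$$

in which the $B_k$ may be empty. Its *gain* is

$$\Pi=\prod_{k=1}^{d}\frac{b_k}{\theta S(B_{k-1})+\varepsilon b_k}.$$

**Lemma 4.2:** *For each marking of a schedule of length $N$, there are $f\in\mathcal F_2$ on $\mathbb R^{d+1}$, a minimizer $x^*$ and a point $x_0$ with $\|x_0-x^*\|=1$ such that*

$$f(x_N)-f(x^*)\ge\frac{\Pi^2}{4S(B_d)},\qquad \|g_N\|\ge\frac{\Pi}{2S(B_d)}.$$

**Proof:** Apply Lemma 4.1 to $(B_{k-1},1+b_k)$ to obtain $F_k,\sigma_k,\beta_k$. Put

$$D_0=1,\quad D_k=\beta_kD_{k-1},\qquad l_0=0,\quad l_k=\sigma_kD_{k-1}.$$

Then $D_d\ge\Pi$. Let $s$ be the sum of the steps in $B_d$, and let $\bar v=D_d/(1+2s)$. Define

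$$f(x)=\sum_{k=1}^{d}D_{k-1}^2F_k\Big(\frac{x^{(k-1)}-l_{k-1}}{D_{k-1}},\frac{x^{(k)}}{D_{k-1}}\Big)+\max_{0\le v\le\bar v}\Big(v\,(x^{(d)}-l_d)-\frac{v^2}2\Big),$$

where $x=(x^{(0)},\dots,x^{(d)})$. The odd-numbered terms act on disjoint coordinates, and so do the even-numbered terms. Hence $f\in\mathcal F_2$. All terms are nonnegative, and $f(0)=0$ by (a). Take $x^*=0$ and $x_0=(1,0,\dots,0)$.

A nonnegative term has zero gradient wherever it vanishes. We show by induction over the steps that only term $k$ acts during $(B_{k-1},1+b_k)$. While this is so, (b) gives

$$x^{(k)}\le l_k,\qquad l_{k-1}\le x^{(k-1)}\le l_{k-1}+D_{k-1}$$

at each point where a gradient is evaluated. The later terms then vanish by (a), and the last term vanishes because $x^{(d)}\le l_d$. Term $k-1$ vanishes by (c). The earlier terms have unchanged arguments and remain zero. At the end of this stage, $x^{(k)}=l_k+D_k$, and $x^{(k-1)}$ is still in the stated interval.

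During $B_d$, only the last term acts. It has constant slope $\bar v$ while $x^{(d)}-l_d$ decreases from $D_d$ to $(1+s)\bar v$. Therefore

$$f(x_N)=\frac{D_d^2}{2(1+2s)},\qquad \|g_N\|=\frac{D_d}{1+2s}.$$

It remains to use $1+2s\le2S(B_d)$. $\blacksquare$

### 4.2. Selection of the long steps

We show that a schedule with few values always has a marking of large gain. The argument uses the increasing function

$$H(x)=x+1+\ln x,\qquad x>0,$$

and its positive part $H_+=\max\{H,0\}$. Lemma 4.3 explains why the constants (5) also appear in the lower bound.

**Lemma 4.3:** *Let $p>1$ and $\Lambda$ satisfy (10). For all $x_1,\dots,x_q>0$,*

$$\sum_{i=1}^qH(x_i)\le H(X),\qquad X=\Lambda\Big(\sum_{i=1}^qx_i^{1/p}\Big)^p.$$

*The same holds with $H_+$ in place of $H$.*

**Proof:** We may assume $q\ge2$ and, by continuity, $\Lambda>1$. Let $\Phi=\sum_iH(x_i)-H(X)$. Write $x_i=s\bar x_i$ with $\sum_i\bar x_i^{1/p}=1$. Then $\sum_i\bar x_i\le1$, and

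$$\Phi\le-(\Lambda-1)s+(q-1)(1+\ln s)+\sum_i\ln\bar x_i.$$

Hence $\Phi$ attains its maximum in $(0,\infty)^q$. At a maximizer, the equations $\partial\Phi/\partial x_i=0$ read

$$\omega(x_i)=\Lambda^{1/p}\omega(X),\qquad \omega(x)=(x+1)x^{-1/p}.$$

The function $\omega$ strictly decreases up to $1/(p-1)$ and strictly increases afterwards. Since $X>x_i$ and $\omega(X)<\omega(x_i)$, every $x_i$ lies on the decreasing branch. So all $x_i$ equal one number $x$.

By (10), $X\ge\rho_qx$, and by (5),

$$H(\rho_qx)-qH(x)=(q-1)\big(\mu_qx-1-\ln(\mu_qx)\big)\ge0.$$

Thus $\Phi\le0$. For $H_+$, apply this result to those $x_i$ with $H(x_i)>0$. $\blacksquare$

For $y\ge0$, define

$$W(B,y)=\min\frac{\theta S(B_d)+y}{\Pi},$$

where the minimum is over all markings of $B$. The marking with $d=0$ gives

$$W(B,y)\le\theta S(B)+y. \tag{19}$$

If $B=(B_1,1+b,B_2,\dots,1+b,B_q)$ with $b>0$, concatenating markings of the $B_i$ gives

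$$\frac{W(B,y)}{b}\le\frac{W(B_q,y)}{b}\prod_{i<q}\frac{W(B_i,\varepsilon b)}{b}. \tag{20}$$

We also use the homogeneous operation $x\oplus y=(x^{1/5}+y^{1/5})^5$, which satisfies $x\oplus y\ge x+y$.

**Lemma 4.4:** *Let $p>1$ and $\Lambda$ satisfy (10). Suppose that $B$ contains at most $j$ different values larger than $1$. For $y\ge0$, put*

$$X=\theta Q(\theta^{10}\Lambda)^jM(B)^p,\qquad Y=X\oplus y.$$

*For every $t>0$ such that no step of $B$ exceeds $1+t$,*

$$S(B)+y+t\ln W(B,y)\le Y+t\ln Y. \tag{21}$$

*In particular, $W(B,y)\le Y$.*

**Proof:** The last assertion follows from (21) as $t\to\infty$. We prove (21) by induction on $j$.

If $j=0$, then $S(B)\le QM(B)$, so $\theta S(B)+y\le Y$. Together with (19), this gives (21).

Let $j\ge1$. Since $\theta^{10}\Lambda\ge1$, we may assume that $B$ has exactly $j$ values larger than $1$. Let $1+b$ be the largest. Its occurrences split $B$ into $B_1,\dots,B_q$, each with at most $j-1$ such values, and

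$$\sum_iM(B_i)=M(B),\qquad \sum_i\big(S(B_i)+b\big)=S(B)+b.$$

Write $S=S(B)$, $W=W(B,y)$ and $\eta=y/b$, and put

$$x_i=\theta Q(\theta^{10}\Lambda)^{j-1}M(B_i)^p/b.$$

Apply the induction hypothesis with $t=b$ to $(B_i,\varepsilon b)$ for $i<q$ and to $(B_q,y)$. Divide each inequality by $b$, add $1-\ln b$ to both sides, and sum. By (20),

$$\frac{S+y}{b}+1+\ln\frac Wb\le\sum_{i<q}H(x_i\oplus\varepsilon)+H(x_q\oplus\eta). \tag{22}$$

We first remove $\varepsilon$. If $x\oplus\varepsilon\le\frac14$, then $H(x\oplus\varepsilon)\le H(\frac14)<0$. Otherwise $\varepsilon^{1/5}\le\delta(x\oplus\varepsilon)^{1/5}$, so that $x\oplus\varepsilon\le(1-\delta)^{-5}x\le\theta^5x$. In both cases $H(x\oplus\varepsilon)\le H_+(\theta^5x)$. Hence the sum over $i<q$ in (22) is at most

$$T=\sum_{i<q}H_+(\theta^5x_i).$$

Lemma 4.3 gives

$$T+H_+(x_q)\le H_+(x'),\qquad x'=\theta^5\Lambda\Big(\sum_ix_i^{1/p}\Big)^p=\frac{X}{\theta^5b}\ge x_q.$$

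We claim that

$$T+H(x_q\oplus\eta)\le H(x'\oplus\eta). \tag{23}$$

For $T=0$ this follows from monotonicity. Suppose $T>0$, so that $H(x')>0$. The increasing function $u\mapsto H(u^5)$ is convex where $u^5\ge\frac14$ and negative elsewhere. Thus $u\mapsto H_+(u^5)$ is convex on $(0,\infty)$, and

$$H_+(x'\oplus\eta)-H_+(x_q\oplus\eta)\ge H_+(x')-H_+(x_q)\ge T.$$

This proves (23).

Put $Y'=(\theta^{-5}X)\oplus y\le Y$. By (22) and (23),

$$S+y+b\ln W\le Y'+b\ln Y'.$$

If $W\le Y'$, this inequality remains true when $b$ is replaced by any $t\ge b$, and (21) follows. If $W>Y'$, it implies $S+y<Y'\le Y$. Then (19) gives

$$W\le\theta(Y'-y)+y\le Y.$$

The last inequality is $\theta((u+v)^5-v^5)\le(\theta u+v)^5-v^5$ with $u=X^{1/5}/\theta$ and $v=y^{1/5}$, which follows from the binomial theorem. So (21) holds in this case too. $\blacksquare$

Theorem 4.1 completes the proof of (7).

**Theorem 4.1:** *There is an absolute constant $C$ with the following property. For every $L>0$ and every predetermined schedule of $N\ge1$ positive steps with at most $r$ different values, there are $f\in\mathcal F_L$ in dimension at most $N+1$, a minimizer $x^*$ and a point $x_0\neq x^*$ such that*

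$$\min\left\{\frac{f(x_N)-f(x^*)}{L\|x_0-x^*\|^2},\ \frac{\|g_N\|}{L\|x_0-x^*\|}\right\}\ge\frac{e^{-C\sqrt{r\ln(r+1)}}}{A(N,r)}.$$

**Proof:** By scaling, assume $L=2$. Let $B$ be the schedule, and take $p,\Lambda$ from Lemma 2.1. Then

$$X:=\theta Q(\theta^{10}\Lambda)^r(N+1)^p\le4\theta^{10r+1}Q\,A(N,r).$$

Lemma 4.4 with $y=X$ gives $W(B,X)\le32X$. Some marking therefore satisfies

$$\Pi\ge\frac{S(B_d)+X}{32X}.$$

Since $(S(B_d)+X)^2\ge4S(B_d)X$, Lemma 4.2 provides an instance with $\|x_0-x^*\|=1$ and

$$f(x_N)-f(x^*)\ge\frac1{1024X},\qquad \|g_N\|\ge\frac1{64X}.$$

Finally, choose $\delta=\frac12\sqrt{\ln(r+1)/r}\le\frac12$. Then

$$\ln(\theta^{10r+1}Q)\le22r\delta+\Big(1+\frac4\delta\Big)\ln\frac{16}{\delta^5}=O\big(\sqrt{r\ln(r+1)}\big).\qquad\blacksquare$$

## 5. Optimal rates

Define $P(0)=1$ and $P(\tau)=\tau\,\Gamma(1/\tau)$ for $\tau>0$.

**Corollary 5.1:** *The minimax error (4) of predetermined positive schedules has the following properties.*

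*(a) For each fixed $r$,*

$$2^{-r}e^{-C\sqrt{r\ln(r+1)}}\le\liminf_{N\to\infty}NE(N,r)\le\limsup_{N\to\infty}NE(N,r)\le2^{-r-2}.$$

*(b) If $N\to\infty$ and $r/\log_2N\to\tau\in[0,\infty)$, then $E(N,r)=N^{-P(\tau)+o(1)}$.*

*(c) On $(0,1]$, the function $P$ is strictly increasing and piecewise linear, with nodes*

$$\Big(\frac1{\log_2q},\ \log_q\rho_q\Big),\qquad q=2,3,\dots.$$

*For $\tau\ge1$, $P(\tau)=\log_2(1+\sqrt2)$.*

**Proof:** Since $q\le\rho_q\le2q$, we have $N+1\le A(N,r)\le2^r(N+1)$. Taking all $q_j=\lfloor(N+1)^{1/r}\rfloor$ and using (8) shows that $A(N,r)/N\to2^r$ for fixed $r$. Together with (7), these facts give (a) and the case $\tau=0$ of (b). For $\tau>0$, part (b) follows from (7) and (11).

On a piece where $\Gamma(x)=px+\log_2\Lambda$, we have $P(\tau)=p+\tau\log_2\Lambda$. On the first piece $\Lambda=1$. On all later pieces $\Lambda>1$, because the slopes of $\Gamma$ strictly decrease. This proves (c). $\blacksquare$

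Table 1 lists some nodes of $P$. Each exponent is attained by Algorithm 2.1 with $q_1=\dots=q_r=q$.

**Table 1.** Optimal exponents with $r\sim\tau\log_2N$ predetermined step sizes (rounded).

| $q$ | $\mu_q$ | $\rho_q$ | $\tau$ | $P(\tau)$ |
|---|---|---|---|---|
| 2 | 0.414 | 2.414 | 1 | 1.272 |
| 3 | 0.5 | 4 | 0.631 | 1.262 |
| 4 | 0.560 | 5.681 | 0.5 | 1.253 |
| 16 | 0.801 | 28.01 | 0.25 | 1.202 |

**Remark 5.1:** Corollary 5.1 also measures the value of a product of parameters, which was the question raised in [6]. Suppose that the step is a function of $d$ parameters, each switched between two values according to a plan fixed in advance. It then takes at most $2^d$ values, so the speed-up is at most $2^{(1+o(1))2^d}$.

A product attains this order as $N\to\infty$. Take $r=2^d$ and $q_j=q$, and write $j-1$ in binary. The correction $\alpha^{(j)}=\mu_q\rho_q^{\,j-1}$ is then $\mu_q$ times a product of $d$ parameters with values in $\{1,\rho_q^{2^i}\}$, $i=0,\dots,d-1$.

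## 6. Conclusion

For predetermined positive steps on smooth convex functions, the optimal error with $r$ step values is $1/A(N,r)$, up to a factor subexponential in $r$. A bounded number of values changes only the constant in the rate $1/N$, and $\Omega(\log N)$ values are needed to improve the exponent. The nested methods attain the optimal exponent for every budget $r\sim\tau\log_2N$.

Three questions remain open. First, we have not removed the factor $e^{C\sqrt{r\ln(r+1)}}$ in (7), and we do not know whether $NE(N,r)\to2^{-r-2}$ for $r\ge2$. Second, for strongly convex functions we prove the upper bound of Corollary 3.1, but no matching lower bound in terms of $\kappa$. Third, Theorem 4.1 does not cover negative, randomized or adaptive steps, including the line-search methods of [6].
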